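# The Exact Rate of Frank–Wolfe Methods under the Error Bound Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Yang showed that, on a strongly convex set, the Frank–Wolfe (FW) method adapts to a Hölderian error bound with exponent $\theta$ and converges at the rate $O(t^{-1/(1-\theta)})$. On $q$-uniformly convex sets the known rate is $O(t^{-1/(1-2\theta/q)})$. Whether these rates are tight has been open for every $\theta<1/2$. We prove that they are tight for all $\theta\in[0,1/2]$ and $q\ge2$, and for $\theta>0$ we also match their dependence on the smoothness, curvature and error bound constants. Moreover, no corrective step improves them. For $\theta>0$ we construct a single problem on which FW with line search, away-step FW, blended pairwise FW and fully corrective FW all produce the same slow sequence. For the basic method, with either standard step size, two dimensions suffice. On the Euclidean ball in three dimensions, the slow rate holds for an open set of starting points and survives perturbation of the step sizes.

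## 1. Introduction

This paper studies the problem

$$\min_{x\in\Omega} f(x),\tag{1}$$

where $\Omega$ is a closed bounded convex subset of a Euclidean or Hilbert space, and $f$ is convex with an $L$-Lipschitz gradient. We write $f_*$ for the optimal value and $\Omega_*$ for the optimal set. Our aim is to determine exactly how much FW methods gain from an error bound when $\Omega$ is curved.

The FW method (Frank and Wolfe, 1956) has rate $O(1/t)$ in general. On strongly convex sets it converges linearly if the gradient stays away from zero (Levitin and Polyak, 1966), and at the rate $O(1/t^2)$ if $f$ is strongly convex (Garber and Hazan, 2015). Xu and Yang (2018) obtained $O(t^{-1/(1-\theta)})$ under an error bound with exponent $\theta$. Kerdreux et al. (2021) extended this to $O(t^{-1/(1-2\theta/q)})$ on $q$-uniformly convex sets.

The known matching lower bounds concern $\theta=1/2$. Halbey et al. (2026a) proved $\Omega(1/t^2)$ on the disc, from very precisely chosen starting points. They observed much faster convergence from random ones, and left open both the merely convex case and the dependence on the problem constants. Halbey et al. (2026b) treated $q\ge3$. For $\theta<1/2$ their lower bound is $\Omega(t^{-q/(2\theta(q-1))})$, which for $q=3$, $\theta=1/4$ leaves a gap between $t^{-3}$ and $t^{-6/5}$. They asked whether the upper bound is tight, and whether away or pairwise steps help.

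Pokutta (2026b) gave, for each horizon $T$, a strongly convex problem on which fully corrective FW has error $\Omega(1/T^2)$. That paper also reports horizon-independent planar examples for the basic method at $\theta=1/2$. It further shows that methods which query directions other than the gradient attain $T^{-4}$ on strongly convex problems; see also Grimmer and Liu (2026).

We consider the following scheme.

> **Algorithm 1 (FW method).** Choose $x_0\in\Omega$. For $t=0,1,\dots$, compute $y_t\in\arg\min_{y\in\Omega}\langle\nabla f(x_t),y\rangle$ and set $x_{t+1}=x_t+\eta_t(y_t-x_t)$, using one of two rules.
>
> *Option I:* $\eta_t\in\arg\min_{\eta\in[0,1]}f(x_t+\eta(y_t-x_t))$.
>
> *Option II:* $\eta_t=\min\{1,\ G_t/(L\|y_t-x_t\|^2)\}$, where $G_t=\langle\nabla f(x_t),x_t-y_t\rangle$.

Many variants improve each step by reusing earlier oracle answers. Let $\mathcal A_t=\operatorname{conv}\{x_0,y_0,\dots,y_{t-1}\}$.

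**Definition 1 (Corrective method).** A corrective FW method computes $y_t$ as in Algorithm 1 and then selects, by any rule, a point $x_{t+1}\in\mathcal A_{t+1}$ with

$$f(x_{t+1})\le\min_{\eta\in[0,1]}f(x_t+\eta(y_t-x_t)).\tag{2}$$

The rule may be randomized and may use complete knowledge of $f$. The two extremes are Option I and fully corrective FW (Holloway, 1974), which minimizes $f$ over $\mathcal A_{t+1}$.

**Definition 2 (Hölderian error bound, HEB).** Problem (1) satisfies HEB$(\theta,c)$ if $\operatorname{dist}(x,\Omega_*)\le c\,(f(x)-f_*)^\theta$ for all $x\in\Omega$.

**Definition 3.** Let $q\ge2$. The set $\Omega$ is $(\alpha,q)$-uniformly convex if, for all $x,y\in\Omega$ and $\gamma\in[0,1]$, it contains the ball with center $\gamma x+(1-\gamma)y$ and radius $\gamma(1-\gamma)\frac\alpha2\|x-y\|^q$. For $q=2$ it is called $\alpha$-strongly convex.

**Remark.** On compact strongly convex sets, only $\theta\le1/2$ can give sublinear convergence. Indeed, let $f$ be convex on the whole space and nonconstant on $\Omega$. If $\nabla f$ vanishes somewhere in $\Omega$, it vanishes on $\Omega_*$, so $f-f_*\le\frac{Lc^2}2(f-f_*)^{2\theta}$ on $\Omega$. This is impossible if $\theta>1/2$, or if $\theta=1/2$ and $Lc^2<2$. In those cases the linear rate of Levitin and Polyak applies.

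Throughout, we put $h_t=f(x_t)-f_*$ and

$$T(\epsilon)=\min\{t:h_t\le\epsilon\},\qquad N(\epsilon)=\frac L\epsilon\Big(\frac{c\,\epsilon^\theta}{\alpha}\Big)^{2/q}.$$

We call $(\theta,q,L,\alpha,c)$ *admissible* if $\theta\in(0,1/2]$, $q\ge2$, $L,\alpha,c>0$, and $Lc^2\ge43200$ when $\theta=1/2$. Numerical constants are not optimized.

Section 2 shows that $N(\epsilon)$ is the worst-case complexity of every corrective method, and also settles $\theta=0$. Section 3 gives examples in dimensions two and three for both options. We do not treat open-loop step sizes or the plain pairwise method.

## 2. Exact Convergence Rate of Corrective FW Methods

We begin with the upper bound. The argument is that of Xu and Yang (2018) and Kerdreux et al. (2021).

**Lemma 1.** Let $\Omega$ be $(\alpha,q)$-uniformly convex and let HEB$(\theta,c)$ hold with $\theta\le1/2$. For Option II and for every corrective method,
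$$T(\epsilon)\le14N(\epsilon)+3\lceil\log_2(h_0/\epsilon)\rceil\qquad(0<\epsilon<h_0).$$

*Proof.* Let $d_t=\|y_t-x_t\|$. Smoothness gives $h_t-h_{t+1}\ge\min\{G_t/2,\ G_t^2/(2Ld_t^2)\}$. Convexity and HEB give $G_t\ge h_t$ and $\|\nabla f(x_t)\|\ge h_t^{1-\theta}/c$. Optimality of $y_t$ and Definition 3 with $\gamma\to0$ give $G_t\ge\frac\alpha2\|\nabla f(x_t)\|d_t^q$. Together these yield
$$h_t-h_{t+1}\ge h_t\min\{1/2,\ 1/(4N(h_t))\}.$$
Hence at most $3+4N(h)$ iterates have $h_t\in(h,2h]$. Sum over $h=2^j\epsilon$, using $N(2h)\le N(h)/\sqrt2$. ∎

For the lower bound we first prescribe a trajectory and then fit a problem to it, an approach used by Bolte et al. (2024) to study nonconvergence of FW iterates. The next lemma supplies the set. For $q=2$ it amounts to intersecting balls, as in Luner and Grimmer (2024). Put
$$\kappa=\tfrac12(q+1)4^{q-2}\alpha,\qquad \Gamma(g,y)=\{z:\langle g,z-y\rangle\ge\kappa\|g\|\,\|z-y\|^q\}\quad(g\ne0).$$
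The point $y$ is the unique minimizer of $\langle g,\cdot\rangle$ on $\Gamma(g,y)$.

**Lemma 2.** Any intersection of sets $\Gamma(g,y)$ and of closed balls of radius $R$ with $\kappa R^{q-1}\le1$ is $(\alpha,q)$-uniformly convex.

*Proof.* It suffices to treat one such set. It has the form $\{H\le0\}$, where $H(z)=\kappa\|z-y\|^q-\langle n,z-y\rangle-\text{const}$ and $\|n\|\le1$. On this set $\kappa\|z-y\|^{q-1}\le1$, so $\|\nabla H\|\le q+1$. We use the inequality (Nesterov, 2008, Lemma 4)

$$\|v\|^q\ge\|u\|^q+q\|u\|^{q-2}\langle u,v-u\rangle+2^{2-q}\|v-u\|^q.\tag{3}$$

Let $z,z'$ be in the set and $m=\gamma z+(1-\gamma)z'$. Apply (3) with $u=m-y$ and $v=z-y,\ z'-y$. Since $\gamma^{q-1}+(1-\gamma)^{q-1}\ge2^{2-q}$, we get
$$H(m)\le-\kappa4^{2-q}\gamma(1-\gamma)\|z-z'\|^q.$$
A ray from $m$ travels at least $-H(m)/(q+1)$ before leaving the set, which gives the required radius. ∎

The function comes from the conjugate construction for smooth convex interpolation (Taylor et al., 2017). We include the proof because we need two further properties.

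**Lemma 3.** Let $(x_i,g_i,\varphi_i)_{i\in I}$ be a bounded family such that
$$B(j,i):=\varphi_j-\varphi_i-\langle g_i,x_j-x_i\rangle\ge\|g_i-g_j\|^2/L\quad\text{for all }i,j.$$
Let $Q_i(z)=\varphi_i+\langle g_i,z-x_i\rangle+\frac L2\|z-x_i\|^2$. There is a convex $f$ with $L$-Lipschitz gradient such that $f(x_i)=\varphi_i$, $\nabla f(x_i)=g_i$, and:

(a) $f\ge\Psi$ for every continuous convex $\Psi$ that lies below all the $Q_i$;

(b) if $\inf_{j\ne i}B(j,i)>0$, then $f(z)>\varphi_i+\langle g_i,z-x_i\rangle$ for all $z\ne x_i$.

*Proof.* The conjugate of $Q_i$ is $Q_i^*(g)=\langle g,x_i\rangle-\varphi_i+\|g-g_i\|^2/(2L)$. Set $\psi=\sup_iQ_i^*$ and $f=\psi^*$. We have
$$Q_i^*(g_i)-Q_j^*(g_i)=B(j,i)-\|g_i-g_j\|^2/(2L)\ge B(j,i)/2\ge0.$$
Thus $\psi(g_i)=Q_i^*(g_i)$ and $x_i\in\partial\psi(g_i)$. Since $\psi$ is proper, closed and $1/L$-strongly convex, $f$ has an $L$-Lipschitz gradient and interpolates the data.

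For (a), note that $\Psi^*\ge\psi$. For (b), the differences $Q_i^*-Q_j^*$ are affine with uniformly bounded slopes, so $\psi=Q_i^*$ near $g_i$. Hence $\partial\psi(g_i)=\{x_i\}$, which is the claim. ∎

We now describe the trajectory, which consists of blocks. Within a block, the method spreads weight over distant orthogonal points, as in the simplex example of Jaggi (2013). Meanwhile the gradient slowly turns toward a new point near the solution. The block ends with a full step to that point, after which all earlier oracle answers are useless.

Let $\Phi:[0,\infty)\to\mathbb R$ be convex, with $\Phi(0)=\Phi'(0)=0$, $\Phi'>0$ on $(0,\infty)$, and $\Phi'$ Lipschitz with constant $L/2400$. Then

$$\Phi(r')-\Phi(r)-\Phi'(r)(r'-r)\ge\tfrac{1200}L\,(\Phi'(r')-\Phi'(r))^2.\tag{4}$$

Put $D(r)=\frac13(r/(5\kappa))^{1/q}$ and fix $r_0>0$ with $r_0\le D(r_0)$. For $b\ge0$ define
$$s_b=\Phi'(r_b),\qquad\delta_b=600s_b/L,\qquad r_{b+1}=r_b-\delta_b,\qquad k_b=\lfloor D(r_b)^2/r_b^2\rfloor.$$
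Then $\delta_b\le r_b/4$, the sequence $\delta_b$ is nonincreasing, $r_b\downarrow0$, and $k_b\ge1$.

Take orthonormal vectors $e$ and $e_{b,j}$ ($b\ge0$, $0\le j\le k_b$) in $\ell^2$. Define *atoms* $a_{b,j}$ and dual vectors $a^*_{b,j}$ by
$$a_{b,0}=r_b(e+e_{b,0}),\qquad a^*_{b,0}=\frac{e_{b,0}}{r_b},$$
$$a_{b,j}=r_b(e+\sqrt{k_b}\,e_{b,j}),\qquad a^*_{b,j}=\frac{e_{b,j}}{r_b\sqrt{k_b}}\qquad(1\le j\le k_b).$$
Each dual vector has inner product 1 with its own atom and 0 with every other atom. With the convention $a^*_{b,k_b+1}=0$, set for $0\le i\le k_b$

$$\bar x_{b,i}=\frac{k_ba_{b,0}+\sum_{j=1}^ia_{b,j}}{k_b+i},\qquad \varphi_{b,i}=\Phi(r_b)+\frac{s_b\delta_b}8\Big(1-\frac i{k_b}\Big),$$

$$g_{b,i}=s_b\Big(e+\frac{\delta_b}2\sum_{j=0}^ia^*_{b,j}-4r_b\,a^*_{b,i+1}-\frac{2r_b\,i}{k_b}\,a^*_{b+1,0}\Big).$$

Number the pairs $(b,i)$ lexicographically by $t=0,1,\dots$, and write $a_t,\bar x_t,g_t,\varphi_t$. Then $\bar x_0=a_0$, and $\bar x_{t+1}$ lies on the segment $[\bar x_t,a_{t+1}]$. Orthogonality and $r_{b+1}\ge3r_b/4$ give

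$$\|a_{b,j}\|\le\sqrt2D(r_b),\qquad\|\bar x_{b,i}\|^2=r_b^2\Big(1+\frac{k_b}{k_b+i}\Big)\le2r_b^2,\qquad\|g_{b,i}\|\le5s_b.\tag{5}$$

The last bound follows from $1+\frac1{32}+16+\frac{64}9<25$.

**Lemma 4.** There is a closed $(\alpha,q)$-uniformly convex set $\Omega\subseteq\{\|z\|\le3D(r_0)\}$ that contains $0$ and all atoms, and on which $a_{t+1}$ is the unique minimizer of $\langle g_t,\cdot\rangle$ for every $t$. Moreover, $\langle g_t,a_j-\bar x_t\rangle\ge0$ for all $j\le t$.

*Proof.* Let $t=(b,i)$. The values of $\langle g_t,\cdot\rangle$ at the atoms are as follows.

| Atom $a$ | $\langle g_t,a\rangle/s_b$ |
|---|---|
| $a_{b,j}$ with $j\le i$ | $r_b+\delta_b/2$ |
| $a_{b,i+1}$, if $i<k_b$ | $-3r_b$ |
| $a_{b+1,0}$ | $r_{b+1}-2r_bi/k_b$ |
| any other $a_{b',j}$ | $r_{b'}$ |

In particular $\langle g_t,\bar x_t\rangle=s_b(r_b+\delta_b/2)$. For $b'<b$ we have $r_{b'}\ge r_b+\delta_{b-1}\ge r_b+\delta_b$. This proves the last assertion.

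Now let $a\ne a_{t+1}$ be an atom of block $b'$, or let $a=0$ and $r_{b'}=0$. Put $\rho=\max\{r_b,r_{b'}\}$. If $i<k_b$, then $a_{t+1}$ has table value $-3r_b$, while $a_{b+1,0}$ has value at least $-2r_b$. If $i=k_b$, then $a_{t+1}=a_{b+1,0}$ has value at most $-r_b$. All remaining points have value at least $r_{b'}$. In every case,
$$\langle g_t,a-a_{t+1}\rangle\ge s_b\rho=5\kappa s_b(3D(\rho))^q\ge\kappa\|g_t\|\,\|a-a_{t+1}\|^q,$$
where the last step uses (5). So $a\in\Gamma(g_t,a_{t+1})$.

Let $\Omega$ be the intersection of all the sets $\Gamma(g_t,a_{t+1})$ with the ball of radius $R=3D(r_0)$ about $0$. Since $\kappa R^q=r_0/5\le R$, Lemma 2 applies. ∎

**Lemma 5.** There is a convex $f$ with $L$-Lipschitz gradient such that
$$f(0)=0,\qquad f(z)\ge\Phi(\|z\|/3),\qquad f(\bar x_t)=\varphi_t,\qquad\nabla f(\bar x_t)=g_t.$$
For every $t$, the point $\bar x_t$ is the unique minimizer of $f$ on $\operatorname{conv}\{a_0,\dots,a_t\}$.

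*Proof.* Add the datum $(0,0,0)$, regarded as a separate block with $r=s=\delta=0$. We check the hypothesis of Lemma 3.

*Two indices in one block.* Let $t=(b,i)$, $t'=(b,l)$ and $n=|l-i|\ge1$, and drop the subscript $b$. If $l<i$, the table gives $\langle g_t,\bar x_{t'}-\bar x_t\rangle=0$. If $l>i$, then $\bar x_{t'}$ puts weight at least $1/(2k)$ on each of $n$ atoms of table value at most $r$. Its other atoms have value $r+\delta/2$, so $\langle g_t,\bar x_{t'}-\bar x_t\rangle\le-s\delta n/(4k)$. In both cases,

$$B(t',t)\ge\frac{s\delta n}{8k}=\frac{75s^2n}{Lk}.\tag{6}$$

On the other hand, summing squares of coordinates gives
$$\|g_t-g_{t'}\|^2\le s^2\Big(\frac{(4+\frac18)^2+\frac{n-1}{64}+16}k+\frac{64n^2}{9k^2}\Big)\le\frac{41s^2n}k\le LB(t',t).$$

*Indices in different blocks.* Let $r,s,\delta$ belong to the block of $t$, and $r',s'$ to that of $t'$. The table gives $\langle g_t,\bar x_{t'}\rangle\le sr'$. Also $\varphi_{t'}\ge\Phi(r')$ and $\varphi_t\le\Phi(r)+s\delta/8$. By (4),

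$$\begin{aligned}B(t',t)&\ge\Phi(r')-\Phi(r)-s(r'-r)+\tfrac38s\delta\\&\ge\frac{1200(s-s')^2+225s^2}L\ \ge\ \frac{25(s+s')^2}L.\end{aligned}\tag{7}$$

By (5), the right side is at least $\|g_t-g_{t'}\|^2/L$.

Let $f$ be given by Lemma 3. By (6) and (7), $\inf_{t'\ne t}B(t',t)>0$ for each $t=0,1,\dots$. Lemma 3(b) and the last assertion of Lemma 4 now show that $\bar x_t$ is the unique minimizer on the stated hull.

It remains to prove the growth bound. Let $t$ be in a block with parameters $r,s$, and put $d=\|z-\bar x_t\|$. Inequality (4) gives $\Phi(r)\ge1200s^2/L$, so
$$Q_t(z)\ge\Phi(r)-\frac{25s^2}L+\frac{Ld^2}4\ge\frac12\Phi(r)+\frac12\Phi\Big(\frac{2d}3\Big)\ge\Phi\Big(\frac r2+\frac d3\Big)\ge\Phi\Big(\frac{\|z\|}3\Big).$$
The last step uses $\|\bar x_t\|\le3r/2$. The same chain holds for the added datum, so Lemma 3(a) applies. ∎

We can now prove the main result.

**Theorem 1.** For all admissible parameters there are an $(\alpha,q)$-uniformly convex set $\Omega\subset\ell^2$, a convex $f$ with $L$-Lipschitz gradient satisfying HEB$(\theta,c)$, and a point $x_0\in\Omega$ with the following property. All corrective FW methods started at $x_0$ produce the same sequence, and for all sufficiently small $\epsilon$,
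$$C_{\theta,q}\,N(\epsilon)\le T(\epsilon)\le15N(\epsilon),$$
where $C_{\theta,q}>0$ depends only on $\theta$ and $q$. In particular, $h_t=\Theta(t^{-1/(1-2\theta/q)})$.

**Remarks.**

1. For $q=2$, the complexity is of order $(Lc/\alpha)\,\epsilon^{-(1-\theta)}$. The bound of Xu and Yang is therefore sharp in each of $\epsilon,L,c,\alpha$.
2. The proof uses (2) only when $x_t$ minimizes $f$ over $\mathcal A_t$. At such a point, all active atoms have the same inner product with the gradient, so the away gap and the local pairwise gap vanish. Away-step FW (Guélat and Marcotte, 1986) and blended pairwise FW (Tsuji et al., 2022) then take an FW step. The theorem therefore covers both methods with line search.
3. Restricting the problem to $\operatorname{span}\{a_0,\dots,a_T\}$ preserves all assumptions and the first $T$ steps. Dimension $T+1$ thus suffices for horizon $T$.

*Proof.* Let $\Phi(r)=(3r/c)^{1/\theta}$ on an interval $[0,\bar r]$ where $\Phi''\le L/2400$, and extend $\Phi$ by its tangent line beyond $\bar r$. Admissibility guarantees such an interval. Choose $r_0$ so small that $r_0\le D(r_0)\le\bar r$. Take $\Omega$ and $f$ from Lemmas 4 and 5, and let $x_0=a_0$. On $\Omega$ we have $f(z)\ge(\|z\|/c)^{1/\theta}$ and $f(0)=0$. Hence $\Omega_*=\{0\}$ and HEB$(\theta,c)$ holds.

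Suppose that $x_t=\bar x_t$ and $\mathcal A_t=\operatorname{conv}\{a_0,\dots,a_t\}$. Lemma 4 forces $y_t=a_{t+1}$. Since $\bar x_{t+1}\in[x_t,y_t]$, condition (2) gives $f(x_{t+1})\le f(\bar x_{t+1})$. But $\bar x_{t+1}$ is the unique minimizer on $\mathcal A_{t+1}$, so $x_{t+1}=\bar x_{t+1}$. By induction, every corrective method follows the prescribed trajectory.

Let $r=c\epsilon^\theta/3$ and assume $2r\le r_0$. Then $\Phi(r)=\epsilon$, and $h_t>\epsilon$ in every block with $r_b>r$. The first block with $r_b\le2r$ has $r_b\ge3r/2$. From there on, $\delta_b\le600\Phi'(2r)/L$. So at least $Lr/(1200\Phi'(2r))$ blocks have $r_b\in(r,2r]$. Each contains $k_b+1\ge D(2r)^2/(2r)^2$ iterates. Therefore
$$T(\epsilon)\ge\frac{L\,D(2r)^2}{4800\,r\,\Phi'(2r)}.$$
Substituting $r\Phi'(2r)=2^{1/\theta}\epsilon/(2\theta)$ and $D(2r)^2=\frac19(2c\epsilon^\theta/(15\kappa))^{2/q}$ gives the lower bound. The upper bound follows from Lemma 1. ∎

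The same construction covers merely convex and strongly convex objectives.

**Corollary 1.** Let $q\ge2$ and $L,\alpha>0$.

(a) For every $T\ge1$ there is a convex $L$-smooth problem over an $(\alpha,q)$-uniformly convex set in $\mathbb R^{T+1}$ on which every corrective method has $h_T\ge C_qL\operatorname{diam}(\Omega)^2/T$. Here $C_q>0$ depends only on $q$, and $\operatorname{diam}\Omega=\Theta_q(\alpha^{-1/(q-1)})$.

(b) There is a smooth, strongly convex problem over an $(\alpha,q)$-uniformly convex set in $\ell^2$ on which every corrective method has $h_t=\Theta(t^{-q/(q-1)})$.

**Remark.** By (a), strong convexity of the set alone does not improve the worst-case $1/t$ rate. The problem must depend on $T$, because FW has rate $o(1/t)$ on each fixed finite-dimensional problem of this kind (Pokutta, 2026a). For Option II, the analogue of (a) is immediate. Its steps have length at most $\|\nabla f(x_t)\|/L$, so it suffices to start at the center of a ball of radius $R$ with a linear objective of slope $LR/(2T)$.

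*Proof.* In both parts take $\Phi(r)=\mu r^2/2$, and let $r_0>0$ solve $r_0=D(r_0)$. Then $r_0=\Theta_q(\alpha^{-1/(q-1)})$ and $r_0\le\operatorname{diam}\Omega\le6r_0$.

(a) Take $\mu=L/(2400T)$. Then $r_b=(1-\frac1{4T})^br_0\ge\frac34r_0$ for $b\le T$. Hence $h_T\ge\frac9{32}\mu r_0^2$. Restrict the problem to $\operatorname{span}\{a_0,\dots,a_T\}$.

(b) Take $\mu=L/2400$ and $\nu=\mu^2/L$. Within a block, direct computation gives
$$\|\bar x_{b,i}-\bar x_{b,l}\|^2=r_b^2k_b\Big|\frac1{k_b+i}-\frac1{k_b+l}\Big|\le\frac{r_b^2|l-i|}{k_b}.$$
Across blocks, (5) gives $\|\bar x_t-\bar x_{t'}\|^2\le2(r+r')^2$. So (6) and (7) imply $B(t',t)\ge12\nu\|\bar x_t-\bar x_{t'}\|^2$.

Subtract the values and gradients of $\frac\nu2\|\cdot\|^2$ from the data. The new data satisfy $\tilde B\ge\frac{23}{24}B$ and
$$\|\tilde g_t-\tilde g_{t'}\|^2\le(2L+\nu/6)B\le3L\tilde B.$$
Apply Lemma 3 with constant $3L$ and add the quadratic back. The resulting function is $4L$-smooth and $\nu$-strongly convex, and it interpolates the original data. The induction and the count in Theorem 1 apply unchanged. ∎

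## 3. Examples

For Algorithm 1 itself, high dimension is unnecessary. We give two examples, writing $p=1/\theta\ge2$. The first is a planar zigzag, the mechanism identified on polytopes by Canon and Cullum (1968).

**Theorem 2.** For all admissible parameters and either option, there is a problem in $\mathbb R^2$ with these parameters, and a starting point, such that Algorithm 1 has $T(\epsilon)\ge C'_{\theta,q}N(\epsilon)$ for all sufficiently small $\epsilon$. The constant $C'_{\theta,q}>0$ depends only on $\theta$ and $q$.

*Proof.* Use coordinates $(u,r)$. Put $\lambda=8^q\kappa$ and $m=1/(pq-2)$. Let $M=1$ for Option I and $M=3$ for Option II. We number the iterates from a large index $t_0$, which does not affect the claim.

*The trajectory.* For a constant $A>0$ chosen below, set $\sigma_t=(-1)^t$, $w_t=At^{-m}$, and
$$y_t=(-\sigma_tw_t,\ \lambda w_t^q),\qquad n_t=(\sigma_tq\lambda w_t^{q-1},\ 1),$$
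$$b_t=Mq\lambda w_{t+1}^{q-1},\qquad z_t=\lambda w_t^q+b_tw_t.$$
The line $\ell_t=\{r=z_t+\sigma_tb_tu\}$ passes through $y_t$. Let $x_t$ be the intersection of $\ell_{t-1}$ and $\ell_t$, namely
$$x_t=(\sigma_tu_t,r_t),\qquad u_t=\frac{z_{t-1}-z_t}{b_{t-1}+b_t},\qquad r_t=z_t+b_tu_t.$$
We prescribe the gradient at $x_t$ to be $s_tn_t=(\sigma_tv_t,s_t)$, where
$$s_t=\frac{(1+M)L}4\cdot\frac{(u_t+u_{t+1})(1+b_t^2)}{q\lambda w_t^{q-1}+b_t},\qquad v_t=q\lambda w_t^{q-1}s_t.$$
As $t\to\infty$,
$$u_t\sim\frac{m(1+Mq)}{2M}\frac{w_t}t,\qquad r_t\sim(1+Mq)\lambda w_t^q,\qquad v_t\sim\frac L2u_t,\qquad s_t\sim Kr_t^{p-1}.$$
Here $K=C_1L\lambda^{-p}A^{2-pq}$, and $C_1>0$ depends only on $\theta,q,M$. Choose $A$ so that $K=2p(2/c)^p$.

The points $x_t,x_{t+1},y_t$ lie on $\ell_t$. For large $t$ this gives
$$x_{t+1}=x_t+\eta_t(y_t-x_t),\qquad\eta_t=\frac{u_t+u_{t+1}}{u_t+w_t}\in(0,1).$$

*The function.* Each of $u_t,r_t,v_t,s_t$ has the form $t^{-\gamma}H(1/t,\,t^{-2m(q-1)})$, with $\gamma>0$ and $H$ analytic and positive at the origin. Its decrease from $t$ to $t+1$ is therefore asymptotic to $\gamma/t$ times its value. All four sequences are thus eventually decreasing, and
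$$\frac{v_t-v_{t+1}}{u_t-u_{t+1}}\to\frac L2,\qquad\frac{s_t-s_{t+1}}{r_t-r_{t+1}}\sim(p-1)Kr_t^{p-2}.$$
The last expression tends to $0$ if $p>2$, and equals $16/c^2<L/2$ if $p=2$.

Let $F_1'$ and $F_2'$ be the odd, piecewise linear functions through the points $(u_t,v_t)$ and $(r_t,s_t)$ respectively, for $t\ge t_0$. Continue them with slope $L$ beyond the outermost nodes. Put $f(u,r)=F_1(u)+F_2(r)$ with $F_1(0)=F_2(0)=0$. For large $t_0$, this function is strictly convex and $L$-smooth, and it has the prescribed gradients.

Let $\mathcal B$ be the ball of radius $2w_{t_0}$ about $0$. For large $t_0$ it contains all $x_t$ and $y_t$, and on $\mathcal B$ we have
$$F_1(u)\ge Lu^2/8\ge(2|u|/c)^p,\qquad F_2(r)\ge K|r|^p/(2p)=(2|r|/c)^p.$$
Hence $f(x)\ge(\|x\|/c)^p$ on $\mathcal B$.

*The set.* Let $\Omega=\mathcal B\cap\bigcap_t\Gamma(n_t,y_t)$. For large $t_0$, it is $(\alpha,q)$-uniformly convex by Lemma 2. Consider any $x=(u,r)\in\mathcal B$ with $\zeta:=r-\lambda|u|^q\ge0$, and put $\Delta=|u+\sigma_tw_t|$. For large $t_0$ we have $\|n_t\|\le2$, $\|x-y_t\|\le\zeta+2\Delta$, and $2^q\kappa\zeta^{q-1}\le1$. By (3),
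$$\langle n_t,x-y_t\rangle\ge\zeta+\lambda2^{2-q}\Delta^q\ge2^q\kappa\zeta^q+4^q\kappa\Delta^q\ge\kappa\|n_t\|\,\|x-y_t\|^q.$$
So $\Omega$ contains $0$ and all $x_t,y_t$. It follows that HEB$(\theta,c)$ holds and that the oracle returns $y_t$ at $x_t$.

*The steps.* If $M=1$, then $n_{t+1}$ is orthogonal to $\ell_t$, so line search selects $x_{t+1}$. If $M=3$, substituting $x_t-y_t=(u_t+w_t)(\sigma_t,b_t)$ into Option II gives exactly $\eta_t$.

Finally, for large $t$ we have $h_t\ge\epsilon_t:=(\lambda w_t^q/c)^p$. The choice of $A$ gives $t=C_2Lw_t^2/\epsilon_t=C_3N(\epsilon_t)$, with constants depending only on $\theta,q,M$. ∎

A single slow trajectory could be unstable, as the one of Halbey et al. (2026a) appears to be. For $q\ge3$ and $\theta=1/2$, Halbey et al. (2026b) obtained stability by rescaling the transverse coordinate. We use the same kind of rescaling for the Euclidean ball. There a third dimension gives room for a stable zigzag of period three.

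Let $\mathcal F$ be the class of $C^\infty$ functions $F:\mathbb R^2\to\mathbb R$ with $\nabla^2F\succ0$ that equal $\|\xi\|^2/2$ outside a compact set. Where $g=\nabla F(\xi)\neq0$, define $S(\xi)=\xi-\gamma(\xi)g$ by

$$\text{I:}\quad\langle\nabla F(\xi-\gamma g),g\rangle=\tfrac12\|g\|^2-1,\qquad\qquad\text{II:}\quad\gamma=\frac1L\Big(\frac12+\frac1{\|g\|^2}\Big).\tag{8}$$

By strong convexity, the first equation has a unique solution $\gamma$, which is smooth in $\xi$. These maps will be the scaling limits of the two options.

**Lemma 6.** For either rule in (8), there are $F\in\mathcal F$, a number $L\ge1+\sup\|\nabla^2F\|$, and a nonempty compact set $V$ with $S(V)\subset\operatorname{int}V$, such that $\gamma>0$ and $0<\|\nabla F\|^2\le3/2$ on $V$.

*Proof.* Let $R$ be the rotation by $120^\circ$ and $\omega_i=R^i(1,0)$, with indices modulo 3. Define $\xi_0$ by $\xi_0-R\xi_0=\omega_0$, and put $\xi_i=R^i\xi_0$. Then $\xi_{i+1}=\xi_i-\omega_i$ and $\|\xi_i\|^2=1/3$. For small $\beta>0$ put
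$$P_i(\xi)=\langle\omega_i,\xi-\xi_i\rangle+\tfrac\beta2\langle\xi-\xi_i,H_i(\xi-\xi_i)\rangle,$$
where $H_i=\omega_{i-1}\omega_{i-1}^\top+\beta I$ for rule I, and $H_i=I$ for rule II. Then $P_i(\xi_i)=0$ and $P_j(\xi_i)\le-\frac12+O(\beta)$ for $j\ne i$.

Fix a smooth convex $\chi$ with $\chi(s)=|s|$ for $|s|\ge1/8$. Write $s\vee s'=\frac12(s+s'+\chi(s-s'))$ for the associated smooth maximum. For $a\in(0,1]$ let
$$F=1+\Big[\big(a\,((P_0\vee P_1)\vee P_2)\big)\vee\big(\tfrac12\|\xi\|^2-1\big)\Big].$$
The Hessian of a smooth maximum dominates a convex combination of the Hessians of its arguments, so $\nabla^2F\succ0$. For small $\beta$, we have $F=1+aP_i$ near $\xi_i$, and $F=\|\xi\|^2/2$ outside a compact set independent of $a$ and $\beta$. Thus $\|\nabla^2F\|\le L_0$ with $L_0$ independent of $a$ and $\beta$.

Put $L=L_0+2$. For rule I take $a=1$. For rule II take $a\in(0,1]$ with $a/2+1/a=L$. In both cases (8) gives $\gamma(\xi_i)=1/a$, so $S(\xi_i)=\xi_{i+1}$. Near these points $S$ commutes with $R$. We claim that, for small $\beta$, the matrix $J=R^{-1}S'(\xi_0)$ has spectral radius below one.

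For rule I, let $d'=S'(\xi_0)d$. Differentiating the definition of $S$ and equation (8) gives
$$d'-(I-\beta H_0)d\in\mathbb R\omega_0,\qquad\langle H_1d',\omega_0\rangle+\langle\omega_1-\omega_0,H_0d\rangle=0.$$
As $\beta\to0$, we have $H_1\to\omega_0\omega_0^\top$ and $H_0\to\omega_2\omega_2^\top$. Since $\langle\omega_1-\omega_0,\omega_2\rangle=0$, the matrix $S'(\xi_0)$ tends to the orthogonal projection onto $\omega_0^\perp$. The eigenvalues of $J$ therefore tend to $0$ and $-1/2$.

For rule II, $S'(\xi_0)=I-a\beta E$, where $E$ is the Jacobian of $g\mapsto(\frac12+\|g\|^{-2})g/L$ at $a\omega_0$. In the plane, $\operatorname{tr}E=1/L$. The eigenvalues of $J$ are close to $e^{\pm2\pi i/3}$, so they are complex conjugates. Their squared modulus is $\det J=1-a\beta/L+O(\beta^2)<1$.

Thus $R^{-1}S$ is a contraction near its fixed point $\xi_0$ in a suitable norm. Take a small closed ball $V_0$ about $\xi_0$ in that norm, and let $V=V_0\cup RV_0\cup R^2V_0$. ∎

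**Theorem 3.** Let $\Omega$ be a Euclidean unit ball in $\mathbb R^3$ and $\theta\in(0,1/2]$. For either option there are a convex function $f$ with Lipschitz gradient on $\Omega$ satisfying HEB with exponent $\theta$, a nonempty open set $U\subset\Omega$, and $\zeta>0$, such that Algorithm 1 has
$$h_t=\Theta(t^{-1/(1-\theta)})\quad\text{for every }x_0\in U.$$
This remains true if each $\eta_t$ is multiplied by an arbitrary factor in $[1-\zeta,1+\zeta]$. For $\theta=1/2$, the function $f$ is strongly convex.

**Remark.** A uniformly random starting point lies in $U$ with positive probability. Random initialization therefore does not improve the exponent of the expected error, even for strongly convex objectives on the ball.

*Proof.* Let $\Omega=\{(u,r)\in\mathbb R^2\times\mathbb R:\|u\|^2+(r-1)^2\le1\}$, and take $F,L,V$ from Lemma 6. For small $\tau>0$ and $0<r\le2$ define
$$f(u,r)=\frac{\tau r^p}p+\sigma^2F(u/\sigma),\qquad\sigma=\sigma(r)=\tau r^{p-1/2},$$
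and put $f(u,0)=\|u\|^2/2$. Write $\xi=u/\sigma$. Since $F-\|\cdot\|^2/2$ has compact support, the following estimates hold uniformly in $u,r,\tau$:
$$f=\tau r^p/p+\|u\|^2/2+O(\sigma^2),\qquad\nabla_uf=\sigma\nabla F(\xi),\qquad\partial_rf=\tau r^{p-1}+O(\sigma^2/r),$$
$$\nabla^2_{uu}f=\nabla^2F(\xi),\qquad\nabla^2_{ur}f=O(\sigma/r),\qquad\partial^2_{rr}f=(p-1)\tau r^{p-2}+O(\sigma^2/r^2).$$

We have $\sigma^2/r^2\le2^{p-1}\tau^2r^{p-2}$, and $\nabla^2F$ is uniformly positive definite. For small $\tau$, the Schur complement of the $uu$ block is therefore at least $\tau r^{p-2}/2$, and $\|\nabla^2f\|\le L$. So $f$ is convex and $L$-smooth on $\Omega$, and strongly convex if $p=2$. For small $\tau$ we also have $f\ge\|u\|^2/2+\tau r^p/(2p)$, which gives HEB with $\Omega_*=\{0\}$. Fix such a $\tau$.

Let $x=(\sigma(r)\xi,r)$ with $\xi\in V$, and put $g=\nabla F(\xi)$. All $o(1)$ terms below are uniform on $V$ as $r\to0$. Since $\sigma^2=o(r)$, the point $x$ is interior to $\Omega$ for small $r$. We have
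$$\nabla f(x)=\tau r^{p-1}(\sqrt r\,g,\ 1+o(1)).$$
The oracle returns $y=(0,1)-\nabla f(x)/\|\nabla f(x)\|$, so
$$y-x=\Big(-\sqrt r\,(g+o(1)),\ \ r\big(\tfrac12\|g\|^2-1+o(1)\big)\Big).$$
For bounded $\gamma\ge0$, the step $\eta=\tau r^{p-1}\gamma$ leads to $x'=(\sigma(r')\xi',r')$ with

$$\xi'=\xi-\gamma g+o(1),\qquad r'=r-\tau\gamma r^p\big(1-\tfrac12\|g\|^2+o(1)\big).\tag{9}$$

The derivative along the segment at that point is
$$\langle\nabla f(x'),y-x\rangle=\tau r^p\Big(-\langle\nabla F(\xi-\gamma g),g\rangle+\tfrac12\|g\|^2-1+o(1)\Big).$$
The leading term in parentheses increases in $\gamma$ with slope bounded away from zero. Hence Option I selects $\gamma=\gamma(\xi)+o(1)$, as in rule I of (8). Evaluating the same expression at $\gamma=0$ and using $\|y-x\|^2=r(\|g\|^2+o(1))$ shows that Option II follows rule II up to $o(1)$.

The compact set $S(V)$ lies in $\operatorname{int}V$. By (9), for small $\zeta$ and $\bar r$, the open set
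$$U=\{(\sigma(r)\xi,r):\xi\in\operatorname{int}V,\ 0<r<\bar r\}$$
is therefore invariant under all allowed steps. On $U$, the decrease $r-r'$ lies between two positive constant multiples of $r^p$. So $r_t^{1-p}$ grows by an amount between two positive constants at each step, and $r_t=\Theta(t^{-1/(p-1)})$. Finally,
$$h_t=\Theta(r_t^p)=\Theta(t^{-1/(1-\theta)}).\qquad∎$$
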